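\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks

\def\R{\mathbb R}
\def\Sp{\mathbb S}
\def\Pb{\mathbf P}
\def\Ex{\mathbf E}
\def\1{\mathbf 1}
\def\dd{\,{\rm d}}
\def\eps{\varepsilon}
\def\tr{\mathop{\rm tr}}
\def\qed{\hfill$\square$\medskip}
\newcommand{\sca}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}
\title{Poisson Source Localization. Information Inequality and Optimal Networks in the Change-Point Case.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source is to be located by sensors whose Poisson intensities jump when the signal arrives. The Fisher information does not exist, and the minimal risk is known only as a functional of a random field. We prove an explicit matrix inequality of Cram\'er--Rao type for this model. It holds for every network, every sample size and every dimension, and it is asymptotically attained in the absence of noise. We then solve the problem of sensor placement for strong signals. Above a finite signal-to-noise ratio, the only optimal network on the plane consists of two equal groups of sensors seen from the source at a right angle. For signal-to-noise ratios up to $2$ this network is not optimal. Thus, unlike in the regular case, the best geometry depends on the strength of the signal. The inequality also gives exactly $D$-optimal designs for the limit experiment of polynomial regression with one-sided errors.
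\end{abstract}

\textbf{Key words}: Inhomogeneous Poisson process, change-point problem, information inequality, Bayesian estimator, optimal design, source localization.

\section{Introduction}

This work concerns the accuracy with which a network of sensors can locate a radioactive or optical source, and the way the sensors should be placed. Each sensor records a Poisson process whose intensity jumps at the arrival of the signal. Farinetto, Kutoyants and Top \cite{FKT} studied this model for a triangular network. They showed that the Bayesian estimator (BE) converges at the rate $n$ and is asymptotically efficient. Larger networks, an unknown emission time and two sources are treated by the same method in \cite{CDFK22,CDFK24}. In these works the efficiency bound is the second moment of a ratio of two integrals of a random field. One cannot read from it how accurate a network is, or which of two networks is better.

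For smooth signals both questions are answered by the Fisher information matrix. The optimal placements are the tight frames; see Bishop et al.\ \cite{Bi} and Zhao, Chen and Lee \cite{ZCL}. On the plane, a right angle, an equilateral triangle and a square are then equally good, whatever the strength of the signal.

Several lower bounds do not require the Fisher information, such as those of Ziv and Zakai \cite{ZZ}, Weiss and Weinstein \cite{WW}, and Takatsu and Kuchibhotla \cite{TK}. Bacharach et al.\ \cite{Ba} give a bound of this kind for Poisson change-points. Kiefer's bound \cite{Ki} for unbiased estimators is attained in some scalar non-regular models. The work closest to ours is that of Lin, Martin and Yang \cite{LMY}, who define optimal designs for non-regular regression by means of a Hellinger information. Their risk bound has the right order, but its attainability is left open, so these designs optimize a bound and not the risk itself.

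We show that a jump of the intensity from $\lambda_0$ to $\lambda_0+\lambda_1$ carries the information
\begin{equation}\label{J}
J(\lambda_0,\lambda_1)=\Big[\lambda_1^2-\lambda_0(\lambda_0+\lambda_1)
\ln^2\Big(1+\frac{\lambda_1}{\lambda_0}\Big)\Big]^{1/2},\qquad J(0,\lambda_1)=\lambda_1 .
\end{equation}
Up to explicit corrections, the sum of these quantities over the sensors, divided by the speed of the signal, bounds $\tr\Sigma^{-1/2}$, where $\Sigma$ is the error matrix of any estimator. Starting from this inequality we minimize the exact asymptotic risk over all networks when the signal is strong, and we prove that the solution changes when the signal is weak.

The proofs use several known tools. These are the integration by parts of van Trees (see \cite{GL}), the perturbation formula for Poisson processes \cite[Chapter 19]{LP}, and the sensitivity function of design theory \cite{KW}. For $\eps=0$, the first identity of Lemma \ref{L1} is the covariance form of the cumulative residual entropy of \cite{RCVW}, and the second is a classical isometry connected with Hardy's operator (see \cite{EJ}). The new step is to use the logarithm of the posterior rank of the arrival time in place of the missing score function.

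\section{Statement of the problem}

The source is at an unknown point $\vartheta$ of an open set $\Theta\subset\R^d$. The main case is $d=2$. There are $k$ clusters of detectors at known points $\vartheta_1,\dots,\vartheta_k$. The $j$-th cluster contains a fraction $w_j$ of the detectors, $\sum w_j=1$. The clusters record independent Poisson processes with intensities
\begin{equation}\label{model}
n w_j\big(\lambda_0+\lambda_1\1_{\{t\ge\tau_j(\vartheta)\}}\big),\quad 0\le t\le T,
\qquad \tau_j(\vartheta)=\frac{\|\vartheta-\vartheta_j\|}{\nu}\in(0,T).
\end{equation}
Here $\nu$ is the speed of propagation, $\lambda_1>0$ and $\lambda_0\ge0$. We write $\eps=\lambda_0/\lambda_1$.

Fix a position $\vartheta_0$ and let $m_j$ be the unit vector pointing from $\vartheta_j$ to $\vartheta_0$. The network is described by the measure $\mu=\sum w_j\delta_{m_j}$ on the unit sphere $\Sp$. Put $\vartheta=\vartheta_0+\nu u/(n\lambda_1)$ and magnify the time near each $\tau_j(\vartheta_0)$ by the factor $n\lambda_1$. As $n\to\infty$ we obtain the limit experiment: one observes a Poisson process $X$ on $\Sp\times\R$ with intensity measure
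\begin{equation}\label{limit}
\big(\eps+\1_{\{t\ge\sca mu\}}\big)\,\mu({\rm d}m)\dd t,\qquad u\in\R^d .
\end{equation}
The value $\eps=0$ also describes the model in which only the signal grows with $n$, proposed in the last section of \cite{FKT}.

We call any finite measure $\mu$ on $\Sp$ a \emph{design}. It is \emph{non-degenerate} if its support spans $\R^d$. Let $\Pb_u$ be the law of $X$, and let $\Ex$ be the expectation under $\Pb_0$. The likelihood ratio is
\begin{equation}\label{Z}
Z(u)=\exp\Big\{\int\sca mu\,\mu({\rm d}m)\Big\}
\prod_{(m,t)\in X}\frac{\eps+\1_{\{t\ge\sca mu\}}}{\eps+\1_{\{t\ge0\}}}.
\end{equation}
Only the points with $|t|\le\|u\|$ contribute to the product. For a non-degenerate design define
\[
\pi(u)=\frac{Z(u)}{\int Z(v)\dd v},\quad \zeta=\int u\,\pi(u)\dd u,\quad
\Sigma(\mu,\eps)=\Ex\,\zeta\zeta^\top,\quad R(\mu,\eps)=\Ex\|\zeta\|^2 .
\]
For a degenerate design put $R=\infty$.

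For three equal, non-aligned clusters on the plane and $\lambda_0>0$, Theorems 1 and 2 of \cite{FKT} state in this notation that
\[
\lim_{\delta\to0}\liminf_{n\to\infty}\inf_{\bar\vartheta_n}
\sup_{\|\vartheta-\vartheta_0\|<\delta}n^2\,\Ex_\vartheta\|\bar\vartheta_n-\vartheta\|^2
=\frac{\nu^2}{\lambda_1^2}\,R(\mu,\eps),
\]
and that the BE attains this value. Our problem is to bound $R(\mu,\eps)$ and to minimize it over probability measures $\mu$. The result just quoted explains the meaning of $R$ and is not used in the proofs.

One class of designs is easy to handle. Let $B(\eps)$ be the value of $R$ for $d=1$ and $\mu=\delta_1$. This is the limit variance of the BE of a scalar change-point, studied in \cite{Da}. For $\eps=0$ we have $\pi(u)=e^{u-t_1}\1_{\{u\le t_1\}}$, where $t_1$ is the first event, so $B(0)=1$.

Let $\mu=\sum_{i=1}^dw_i\delta_{m_i}$, where $m_1,\dots,m_d$ is a basis with dual basis $m_1^*,\dots,m_d^*$. In the variables $w_i\sca{m_i}u$ the field $Z$ is a product of independent copies of the scalar process. Since $\Ex\zeta=0$ (Lemma \ref{L2}), for $\sum w_i=1$ we get
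\begin{equation}\label{sat}
R(\mu,\eps)=B(\eps)\sum_{i=1}^d\frac{\|m_i^*\|^2}{w_i^2}\ \ge\ d^3B(\eps).
\end{equation}
Equality holds exactly for the following designs.

\begin{definition}
A design is orthogonal if it consists of $d$ equal masses placed at the vectors of an orthonormal basis.
\end{definition}

Only directions matter in the limit. An orthogonal design on the plane can therefore be realized by three or more non-aligned sensors on two perpendicular rays, so that the source remains identifiable.

\section{Main results}

The first result is not asymptotic. In it the $j$-th process has intensity $n(\lambda_{0,j}+\lambda_{1,j}\1_{\{t\ge\tau_j(\vartheta)\}})$, with $\lambda_{0,j}\ge0$, $\lambda_{1,j}>0$ and general delays $\tau_j$. The parameter has a prior density $p$.

\medskip
Conditions $\cal J$:
\begin{description}
\item[${\cal J}_1$.] {\it The density $p$ is continuously differentiable, has compact support in $\Theta$, and $I_p=\int\|\nabla p\|^2p^{-1}\dd\vartheta<\infty$.}
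\item[${\cal J}_2$.] {\it The functions $\tau_j:\Theta\to(0,T)$ are continuously differentiable. On the support of $p$ we have $\nabla\tau_j\ne0$ and $\|\nabla\tau_j-h_j\|\le\eta$, for some vectors $h_j$ and some $\eta\ge0$.}
\end{description}

\begin{theorem}\label{T1}
Assume $\cal J$ and put $J_j=J(\lambda_{0,j},\lambda_{1,j})$, $\varkappa=\sqrt{I_p}+2n\eta\sum_j\lambda_{1,j}$. Let $\bar\vartheta$ be any estimator with finite Bayes risk, and let $\Sigma$ be the mean of $(\bar\vartheta-\vartheta)(\bar\vartheta-\vartheta)^\top$ over the prior and the observations. Then for every $d\times d$ matrix $Q$
\begin{equation}\label{vT}
\tr Q\le n\sum_{j=1}^kJ_j\,\big(h_j^\top Q\Sigma Q^\top h_j\big)^{1/2}
+\varkappa\,\big(\tr Q\Sigma Q^\top\big)^{1/2}.
\end{equation}
In particular,
\begin{equation}\label{vT2}
\tr\Sigma^{-1/2}\le n\sum_{j=1}^kJ_j\|h_j\|+\varkappa\sqrt d .
\end{equation}
\end{theorem}

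\begin{corollary}\label{C1}
In the model \eqref{model}, let the number, the positions and the weights of the clusters depend on $n$ in any way, with $\|\vartheta_j-\vartheta_0\|\ge\rho>0$. Then
\[
\liminf_{\delta\to0}\liminf_{n\to\infty}\inf_{\bar\vartheta_n}
\sup_{\|\vartheta-\vartheta_0\|<\delta}n^2\,\Ex_\vartheta\|\bar\vartheta_n-\vartheta\|^2
\ \ge\ \frac{d^3\nu^2}{J(\lambda_0,\lambda_1)^2}.
\]
For $\lambda_0=0$ equality holds for $d$ clusters forming an orthogonal design.
\end{corollary}

In the limit experiment the correction term disappears. Put $J_\eps=J(\eps,1)$, and let $d\ge2$.

\begin{theorem}\label{T2}
For every non-degenerate design, every $\eps\ge0$ and every matrix $Q$, the matrix $\Sigma=\Sigma(\mu,\eps)$ satisfies
\begin{equation}\label{CR}
\tr Q\le J_\eps\int\big(m^\top Q\Sigma Q^\top m\big)^{1/2}\mu({\rm d}m).
\end{equation}
If $\mu$ is a probability measure, then
\begin{equation}\label{CR2}
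\tr\Sigma^{-1/2}\le J_\eps,\qquad R(\mu,\eps)\ge d^3J_\eps^{-2},
\end{equation}
and $R(\mu,0)=d^3$ if and only if $\mu$ is orthogonal.
\end{theorem}

By \eqref{CR2}, for $\eps=0$ the orthogonal designs also minimize the determinant and the largest eigenvalue of $\Sigma$. The next theorem shows that they remain the exact minimizers of the risk in the presence of noise.

\begin{theorem}\label{T3}
There is $\eps_d>0$ such that, for $0\le\eps\le\eps_d$ and every probability measure $\mu$ on $\Sp$,
\[
R(\mu,\eps)\ge d^3B(\eps),
\]
with equality if and only if $\mu$ is orthogonal.
\end{theorem}

Some restriction on the noise is necessary.

\begin{theorem}\label{T4}
If $\lambda_1\le2\lambda_0$, then there is a probability measure $\mu$ with $d+1$ atoms such that $R(\mu,\eps)<d^3B(\eps)$. Hence no network with only $d$ directions is optimal.
\end{theorem}

We outline the proofs. Advancing an arrival time adds an event with small probability. So the derivative of the mean of the BE is the mean response of the BE to one additional event. This response equals a covariance of the error with $\ln(\eps+U)$, where $U$ is the posterior distribution function of the arrival time, evaluated at its true value. The variable $U$ is uniform for every network, and the Cauchy--Schwarz inequality gives Theorems \ref{T1} and \ref{T2}.

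For Theorems \ref{T3} and \ref{T4} we compute the decrease $G(m)$ of the risk per unit weight of a new sensor with direction $m$. At an orthogonal design and for strong signals, $G$ has non-degenerate maxima at the $d$ axes. This forces a nearby optimal design to have only $d$ atoms. For weak signals the second derivative of $G$ at the axes has the opposite sign.

\section{Proofs}

Let $U$ be uniform on $[0,1]$ and $\ell=\ln(1+1/\eps)$. The variable $\ln(1+U/\eps)$ has mean $(1+\eps)\ell-1$ and second moment $(1+\eps)(\ell^2-2\ell)+2$. Hence
\begin{equation}\label{var}
{\rm Var}\,\ln(\eps+U)=1-\eps(1+\eps)\ell^2=J_\eps^2 .
\end{equation}
For $\eps=0$ the variance is $1=J_0^2$.

\begin{lemma}\label{L1}
Let $\xi$ be a centered square integrable random vector, and let $\tau$ be a random variable with continuous distribution function $F$. For $\eps>0$ put $\Delta(t)=\Ex[\xi\1_{\{\tau\le t\}}]/(\eps+F(t))$. Then
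\[
\Ex\Delta(\tau)=-\Ex\big[\xi\ln(\eps+F(\tau))\big],\qquad
\Ex\|\xi-\Delta(\tau)\|^2=\Ex\|\xi\|^2 .
\]
Consequently $|\Ex\sca x{\Delta(\tau)}|\le J_\eps(\Ex\sca x\xi^2)^{1/2}$ for all $x$, and $\Ex\|\Delta(\tau)\|^2\le4\Ex\|\xi\|^2$.
\end{lemma}
{\bf Proof.} The variable $U=F(\tau)$ is uniform. Let $a(s)=\Ex[\xi\1_{\{U\le s\}}]$. Then $a(0)=a(1)=0$, $a'(s)=\Ex[\xi\,|\,U=s]$ and $\Delta(\tau)=a(U)/(\eps+U)$. The first identity is an integration by parts. The second follows from
\[
2\Ex\sca\xi{\Delta(\tau)}-\Ex\|\Delta(\tau)\|^2
=\int_0^1\Big(\frac{\|a(s)\|^2}{\eps+s}\Big)'\dd s=0 .
\]
The two bounds follow from \eqref{var} and from the triangle inequality. \qed

\noindent{\bf Proof of Theorem \ref{T1}.} In this proof $\Ex$ includes the average over the prior. The right side of \eqref{vT} increases with $\Sigma$ in the matrix order, so it suffices to consider the posterior mean $\tilde\vartheta$. It is bounded, and its error matrix is positive definite.

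Suppose first that all $\eps_j=\lambda_{0,j}/\lambda_{1,j}$ are positive. Put $\xi=\vartheta-\tilde\vartheta$. An additional event at time $t$ in the $j$-th process multiplies the posterior density by a factor proportional to $\eps_j+\1_{\{\tau_j(\vartheta)\le t\}}$. It therefore changes $\tilde\vartheta$ by
\begin{equation}\label{update}
\Delta_j(t)=\frac{\Ex[\xi\1_{\{\tau_j(\vartheta)\le t\}}\,|\,X]}{\eps_j+F_j(t)},
\end{equation}
where $F_j$ is the posterior distribution function of $\tau_j(\vartheta)$. By ${\cal J}_2$, the functions $F_j$ and $\Delta_j$ are continuous.

Let $\Phi(\tau)=\Ex_\tau\tilde\vartheta$ be the mean of $\tilde\vartheta$ when the delays are an arbitrary vector $\tau\in(0,T)^k$. Decreasing $\tau_j$ by $s$ adds an independent Poisson process of intensity $n\lambda_{1,j}$ on $[\tau_j-s,\tau_j]$. This changes $\Phi$ by
\[
n\lambda_{1,j}\int_{\tau_j-s}^{\tau_j}\Ex_\tau\Delta_j(t)\dd t+O(s^2).
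\]
The law of the observations is continuous in $\tau$ in total variation. So $\Phi$ is continuously differentiable, and
\begin{equation}\label{russo}
\partial_j\Phi(\tau)=-n\lambda_{1,j}\,\Ex_\tau\Delta_j(\tau_j).
\end{equation}
Integrate $\int[\vartheta-\Phi(\tau(\vartheta))]\nabla p(\vartheta)^\top{\rm d}\vartheta$ by parts, multiply by $Q$ and take the trace. We get
\[
\tr Q=-\Ex\sca{\nabla\ln p(\vartheta)}{Q\xi}
-n\sum_j\lambda_{1,j}\,\Ex\sca{\nabla\tau_j(\vartheta)}{Q\Delta_j(\tau_j(\vartheta))}.
\]
The first term is at most $(I_p\tr Q\Sigma Q^\top)^{1/2}$. In the $j$-th term of the sum write $\nabla\tau_j=h_j+(\nabla\tau_j-h_j)$, and apply Lemma \ref{L1} to $Q\xi$ conditionally on the observations. By Jensen's inequality the expectation is at most
\[
J_{\eps_j}\big(h_j^\top Q\Sigma Q^\top h_j\big)^{1/2}+2\eta\big(\tr Q\Sigma Q^\top\big)^{1/2}
\]
in absolute value. Since $\lambda_{1,j}J_{\eps_j}=J_j$, this proves \eqref{vT}.

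If some $\lambda_{0,j}$ vanish, extend $\tilde\vartheta$ to a bounded function of arbitrary observations. Apply \eqref{vT} to it with positive noise levels, and let these tend to zero. The laws converge in total variation, so \eqref{vT} persists. Finally, $Q=\Sigma^{-1/2}$ gives \eqref{vT2}. \qed

\noindent{\bf Proof of Corollary \ref{C1}.} The inequality between power means gives
\begin{equation}\label{pm}
\tr\Sigma\ge d^3\big(\tr\Sigma^{-1/2}\big)^{-2},
\end{equation}
with equality only for scalar matrices. Take a prior supported in the $\delta$-ball, $h_j=\nabla\tau_j(\vartheta_0)$ and $\eta=2\delta/(\rho\nu)$. The function $J$ is homogeneous of degree one. So the right side of \eqref{vT2} equals $n[J(\lambda_0,\lambda_1)/\nu+O(\delta)]+\sqrt{dI_p}$, and the bound follows.

Let $\lambda_0=0$ and let the design be orthogonal. Estimate $\tau_j$ by the time of the first event minus $d/(n\lambda_1)$. Up to an exponentially small probability, the errors are centered exponential variables with variance $d^2/(n\lambda_1)^2$. The Jacobian matrix of $\vartheta\mapsto\nu\tau(\vartheta)$ is orthogonal at $\vartheta_0$. Inverting this map locally gives an estimator which attains the bound. \qed

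We turn to the limit experiment. Lemmas \ref{L2}--\ref{L5} hold for all $d\ge1$. Designs carry the weak topology. The constants $c,C>0$ can be chosen uniformly on compact sets of pairs $(\mu,\eps)$ with $\mu$ non-degenerate and $\eps\ge0$.

Let $T_v$ move each point $(m,t)$ to $(m,t+\sca mv)$. It maps $\Pb_u$ to $\Pb_{u+v}$, and $\pi_{T_vX}(u+v)=\pi_X(u)$. (For $\eps=0$ we define $\pi_X$ without the denominators in \eqref{Z}.) A functional $\Phi(X,u)$ is called \emph{invariant} if $\Phi(T_vX,u+v)=\Phi(X,u)$.

\begin{lemma}\label{L2}
There are random variables $Y,W$ such that, for all $u$,
\begin{equation}\label{tail}
Z(u)\le Ye^{-c\|u\|},\quad \pi(u)\le We^{-c\|u\|},\qquad
\Ex Y^{1/2}+\Ex W^{1/(4d)}\le C .
\end{equation}
For every $q>0$ all moments of $\int\|u\|^q\pi(u)\dd u$ are locally bounded in $(\mu,\eps)$. For every invariant $\Phi$ which is non-negative or integrable,
\begin{equation}\label{inv}
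\Ex\,\Phi(X,0)=\Ex\int\Phi(X,u)\pi(u)\dd u .
\end{equation}
In particular $\Ex\zeta=0$, and $\Sigma$ is the mean of the covariance matrix of $\pi$.
\end{lemma}
{\bf Proof.} By \eqref{Z}, the supremum of $Z$ over the unit ball centered at $u$ is at most $e^{2\mu(\Sp)}$ times the likelihood ratio of the delays $\sca mu-1$. The square root of this ratio has expectation
\[
\exp\Big\{-\tfrac12\big(\sqrt{1+\eps}-\sqrt\eps\,\big)^2\int|\sca mu-1|\,\mu({\rm d}m)\Big\}
\le Ce^{-c\|u\|}.
\]
Summing over a lattice covering by unit balls, we find that $Y=\sup_ue^{c\|u\|}Z(u)$ satisfies $\Ex Y^{1/2}\le C$.

Let $r$ be the minimum of $1$ and of the numbers $|t|$, $(m,t)\in X$. Then $\Pb_0(r<s)\le Cs$. The product in \eqref{Z} equals $1$ for $\|u\|<r$, so $\int Z\ge r^d/C$. The Cauchy--Schwarz inequality gives \eqref{tail} with $W=Y/\int Z$. As $\pi$ is a probability density, $\int\|u\|^q\pi\le C_q(1+\ln^+W)^q$, which bounds the moments.

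By the definition of the likelihood ratio, $\pi_X(u)\Pb_0({\rm d}X)=\pi_X(0)\Pb_u({\rm d}X)$. For $\eps=0$ both sides are carried by the realizations compatible with both $0$ and $u$. Therefore
\[
\Ex[\Phi(X,u)\pi(u)]=\Ex_u[\Phi(X,u)\pi(0)]=\Ex[\Phi(X,0)\pi(-u)].
\]
Integration over $u$ gives \eqref{inv}. The last assertions correspond to $\Phi=\zeta-u$ and $\Phi=(\zeta-u)(\zeta-u)^\top$. \qed

Write $\bar u=u-\zeta$ and $M_4=\int\|\bar u\|^4\pi\dd u$. For a vector $m\ne0$ define
\begin{gather*}
F(t)=\int_{\sca mu\le t}\pi(u)\dd u,\qquad
A(t)=\int_{\sca mu\le t}\bar u\,\pi(u)\dd u,\qquad
\Delta(t)=\frac{A(t)}{\eps+F(t)},\\
g(m)=\Ex\int\bar u\,\ln\big(\eps+F(\sca mu)\big)\pi(u)\dd u,\qquad
G(m)=\Ex\int_\R\frac{\|A(t)\|^2}{\eps+F(t)}\dd t ,
\end{gather*}
with $0/0=0$. We write $G_\mu$ when the design has to be shown. Note that $G(sm)=sG(m)$ for $s>0$. Under $\pi$ the variable $F(\sca mu)$ is uniform, so by \eqref{var}
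\begin{equation}\label{CS}
\sca x{g(m)}\le J_\eps\,(x^\top\Sigma x)^{1/2},\qquad x\in\R^d .
\end{equation}
H\"older's inequality gives $\|A\|\le M_4^{1/4}F^{3/4}$ and $\|A\|^2\le M_4^{1/2}F(1-F)$. Using the first bound for $t\le0$ and the second for $t>0$, we get
\begin{equation}\label{dom}
\frac{\|A(t)\|^2}{\eps+F(t)}\le M_4^{1/2}\Big(\int_{|\sca mu|\ge|t|}\pi(u)\dd u\Big)^{1/2}.
\end{equation}
By Lemma \ref{L2}, the $L^2$ norm of the right side is at most $C(1+|t|)^{-2}$, locally uniformly in $m$.

\begin{lemma}\label{L3}
The quantities $\Sigma$, $g(m)$ and $G(m)$ are jointly continuous in $(\mu,\eps,m)$, for $\mu$ non-degenerate, $\eps\ge0$ and $m\ne0$.
\end{lemma}
{\bf Proof.} Let $(\mu_q,\eps_q,m_q)\to(\mu,\eps,m)$. The intensity measures converge, so the processes can be realized on one probability space with $X_q\to X$ vaguely, almost surely. Then $Z_q(u_q)\to Z(u)$ whenever $u_q\to u$ and $u$ lies on none of the hyperplanes $\sca{m'}u=t$, $(m',t)\in X$.

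On each ball the functions $Z_q$ are almost surely bounded uniformly in $q$. For $\eps=0$ this holds because $X_q$ eventually has no point with $t$ in a given interval $[-L,0]$. The variables $Y_q$ of Lemma \ref{L2} are tight. Hence, in probability,
\begin{equation}\label{conv}
\pi_q(u_q)\to\pi(u),\qquad \int(1+\|u\|^4)\,|\pi_q-\pi|\dd u\to0 .
\end{equation}
It follows that $\zeta_q$, $F_q$ and $A_q$ converge in probability, the last two uniformly in $t$.

The moment bounds now give the continuity of $\Sigma$. They also give that of $g$, since replacing the logarithm by its maximum with $-L$ changes $g$ by at most $C(\int_0^{e^{-L}}\ln^2s\dd s)^{1/2}$. The integrand of $G$ converges in probability for each $t$; where $\eps+F(t)=0$ we use $\|A_q\|^2/F_q\le(M_{4,q}F_q)^{1/2}$. The bound \eqref{dom} allows us to integrate. \qed

\begin{lemma}\label{L4}
For every non-degenerate $\mu$ and every $\eps\ge0$,
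\begin{equation}\label{id}
\int g(m)\,m^\top\mu({\rm d}m)=I .
\end{equation}
\end{lemma}
{\bf Proof.} By Lemma \ref{L3} we may suppose that $\eps>0$ and $\mu=\sum_{j=1}^kw_j\delta_{m_j}$. Let $\Phi(\tau)$ be the mean of $\zeta$ when the delays $\sca{m_j}u$ are replaced by arbitrary numbers $\tau_j$.

The derivation of \eqref{russo} applies, although $\zeta$ is not bounded. Indeed, after $N$ events are added the norm of the estimator is at most $(1+1/\eps)^N\int\|u\|\pi\dd u$, and ${\rm d}\Pb_\tau/{\rm d}\Pb_0$ is continuous in $\tau$ in $L^2(\Pb_0)$. So $\Phi$ is continuously differentiable. By \eqref{inv} and Lemma \ref{L1}, with $\Delta$ taken for $m=m_j$,
\[
\partial_j\Phi(0)=-w_j\Ex\Delta(0)=-w_j\Ex\int\Delta(\sca{m_j}u)\pi(u)\dd u=w_j\,g(m_j).
\]
It remains to differentiate the relation $\Ex_u\zeta=u$ at $u=0$. \qed

\noindent{\bf Proof of Theorem \ref{T2}.} By \eqref{id}, $\tr Q=\int\sca{Q^\top m}{g(m)}\mu({\rm d}m)$. So \eqref{CR} follows from \eqref{CS}. The choice $Q=\Sigma^{-1/2}$ and \eqref{pm} give \eqref{CR2}. Orthogonal designs have $R(\mu,0)=d^3$ by \eqref{sat}.

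Conversely, let $R(\mu,0)=d^3$. Then \eqref{pm} is an equality and $\Sigma=d^2I$. By \eqref{CS} we have $\sca m{g(m)}\le d$, and by \eqref{id} the $\mu$-mean of this function is $d$. Thus the Cauchy--Schwarz inequality \eqref{CS} with $x=m$ is an equality for $\mu$-almost every $m$.

Fix such an $m$. Almost surely, $\sca m{\bar u}=d\,[1+\ln F(\sca mu)]$ for $\pi$-almost all $u$. So under $\pi$ the variable $\sca mu$ has the density
\[
d^{-1}e^{(t-t_*)/d}\,\1_{\{t<t_*\}},\qquad t_*=\sca m\zeta+d .
\]
The support $P$ of $\pi$ is the locally finite intersection of the half-spaces $\sca{m'}u\le t$, $(m',t)\in X$. It contains a neighborhood of $0$, and $t_*=\sup_P\sca mu$.

The set $P\cap\{\sca mu=t_*\}$ has positive $(d-1)$-dimensional measure. Otherwise, since $P$ is closed, \eqref{tail} and dominated convergence would make the density of $\sca mu$ tend to $0$ at $t_*$. Hence this set lies in one of the hyperplanes defining $P$, which means that $(m,t_*)\in X$. This can happen almost surely only if $m$ is an atom of $\mu$. Then $t_*$ is the time $t_m$ of the first event with direction $m$.

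We have shown that $\mu$ is purely atomic and that $t_m-d=\sca m\zeta$ for each atom. The $t_m$ are independent and have continuous laws, so they satisfy no linear relation. The atoms are therefore linearly independent, and by \eqref{sat} the design is orthogonal. \qed

The next lemma identifies $G$ as the sensitivity function of the risk.

\begin{lemma}\label{L5}
Let $\mu_0,\mu_1$ be non-degenerate designs and $\mu_s=(1-s)\mu_0+s\mu_1$. Then
\[
R(\mu_1,\eps)-R(\mu_0,\eps)=-\int_0^1\!\!\int G_{\mu_s}(m)\,(\mu_1-\mu_0)({\rm d}m)\dd s .
\]
\end{lemma}
{\bf Proof.} It suffices to show that, for $\eps>0$ and $h>0$,
\begin{equation}\label{add}
R(\mu,\eps)-R(\mu+h\delta_m,\eps)=\int_0^hG_{\mu+s\delta_m}(m)\dd s .
\end{equation}
Indeed, the chain rule then gives the lemma for designs with a common finite support, and Lemma \ref{L3} extends it to all designs and to $\eps=0$.

Given $X$, draw $u$ from $\pi$. Then draw a Poisson process $X'$ on $[0,h]\times\R$ with intensity $(\eps+\1_{\{t\ge\sca mu\}})\dd s\dd t$. Its part with first coordinate at most $s$ is the record of a new sensor of weight $s$. By \eqref{inv}, both $R$ and $G$ for the design $\mu+s\delta_m$ can be computed in this Bayesian model. In particular, the left side of \eqref{add} is the mean square of the change of the posterior mean caused by $X'$.

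Let $\zeta_s^L$, $A_s^L$, $F_s^L$ refer to the posterior given $X$ and the part of $X'$ in $[0,s]\times[-L,L]$. The process $s\mapsto\zeta_s^L$ is a square integrable martingale of finite variation. Events arrive with conditional intensity $\eps+F^L_{s-}(t)$. As in \eqref{update}, each produces the jump $A^L_{s-}(t)/(\eps+F^L_{s-}(t))$. The mean square increment of such a martingale is the mean sum of its squared jumps, so
\[
\Ex\|\zeta_h^L-\zeta\|^2=\int_0^h\!\!\int_{-L}^L\Ex\,\frac{\|A_s^L(t)\|^2}{\eps+F_s^L(t)}\dd t\dd s .
\]
As $L\to\infty$ the posterior quantities converge, by the martingale convergence theorem. The bound \eqref{dom} and its $L^2$ estimate hold for these posteriors uniformly in $L$ and $s$, by the conditional Jensen inequality. Passing to the limit gives \eqref{add}. \qed

Multiplying $\mu$ by $s$ divides $\zeta$ by $s$ in law. From now on we take designs of total mass $d$. An orthogonal design is then $\mu_*=\sum_{i=1}^d\delta_{e_i}$, and its risk is $dB(\eps)$. For $\varphi\perp e_i$ put
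\[
m_i(\varphi)=\frac{e_i+\varphi}{\sqrt{1+\|\varphi\|^2}},\qquad
V(\eta)=\{m_i(\varphi):\ \|\varphi\|\le\eta,\ 1\le i\le d\},
\]
and let $\eta_0=1/(2\sqrt d+2)$. For $\eta\le\eta_0$ the set $V(\eta)$ consists of $d$ disjoint caps.

Take $F$ and $\Delta$ for the vector $m=e_i+\varphi$. For a unit vector $v\perp e_i$ define
\begin{equation}\label{H}
H=-\Ex\int_\R\int_{e_i^\perp}\int_{e_i^\perp}
\sca v{y-y'}^2\,\frac{\sca{\bar u-\Delta(t)}{\bar u'-\Delta(t)}}{\eps+F(t)}\,
\pi(u)\pi(u')\dd y\dd y'\dd t .
\end{equation}
Here $u=y+(t-\sca\varphi y)e_i$ and $u'=y'+(t-\sca\varphi{y'})e_i$ run over the hyperplane $\sca m{\cdot}=t$. In the scalar model ($d=1$, $\mu=\delta_1$, $m=1$) let $\sigma^2$ be the variance of $\pi$, and put
\[
K_0=\Ex\int\frac{\pi(t)^2}{\eps+F(t)}\dd t,\qquad
K_2=\Ex\int\big(t-\zeta-\Delta(t)\big)^2\frac{\pi(t)^2}{\eps+F(t)}\dd t .
\]

\begin{lemma}\label{L6}
Consider non-degenerate designs of mass $d$ carried by $V(\eta_0)$, and let $\|\varphi\|<\eta_0$, $\eps\ge0$. Then $H$ is finite and jointly continuous in $(\mu,\eps,\varphi,v)$. For $\eps>0$ it equals $\partial_v^2G(e_i+\varphi)$. At $\mu=\mu_*$ and $\varphi=0$,
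\begin{equation}\label{HG}
G(e_i)=2B(\eps),\qquad H=2K_0\,\Ex\sigma^4-2K_2B(\eps).
\end{equation}
\end{lemma}
{\bf Proof.} \emph{Continuity.} Let $D$ be the ball of radius $1/2$ centered at $e_1+\dots+e_d$. We have $\sca{m'}x\ge0$ for $m'\in V(\eta_0)$ and $x\in D$. So \eqref{Z} gives $\pi(u-x)\ge e^{-d\|x\|}\pi(u)$ for $x\in D$. Integrating over $D$, we obtain
\begin{equation}\label{cone}
\pi(u)\le C\,F(\sca mu)\le C .
\end{equation}
Together with $\|\Delta\|\le(M_4/F)^{1/4}$, this bounds the absolute value of the integrand of \eqref{H} by
\begin{equation}\label{dom2}
C\|y-y'\|^2\big(\|\bar u\|+M_4^{1/4}\big)\big(\|\bar u'\|+M_4^{1/4}\big)\big(\pi(u)\pi(u')\big)^{1/4}.
\end{equation}
By \eqref{tail} and \eqref{cone}, $\pi(u)^{1/4}\le C(We^{-c\|u\|})^\beta$ for every $\beta\in(0,1/4]$. Choose $\beta$ small. Then the $L^2$ norm of \eqref{dom2} is at most $Ce^{-c'(|t|+\|y\|+\|y'\|)}$ with $c'>0$.

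Along a convergent sequence of parameters the integrand converges in probability, by \eqref{conv}. Where $\eps+F(t)=0$ in the limit, it tends to zero by \eqref{cone} and \eqref{dom2}. Thus $H$ is finite and continuous.

\emph{Differentiation.} Fix $X$ and $\eps>0$, and let $\varphi$ move in the direction $v$. Put $\chi(u)=(\bar u,1)$, $a=(A,F)$ and $\Psi(a)=\|A\|^2/(\eps+F)$. Then
\[
a(t)=\int_{e_i^\perp}\int_{-\infty}^{t-\sca\varphi y}(\chi\pi)(y+xe_i)\dd x\dd y .
\]
By \eqref{tail} and Fubini's theorem, the functions differentiated below are absolutely continuous, and the formulas hold almost everywhere on the line. We have $\partial_va(t)=-\int\sca vy(\chi\pi)(u)\dd y$, and therefore
\[
\partial_v\int\Psi(a(t))\dd t=-\int_{\R^d}\sca vu\,\Psi'\big(a(\sca mu)\big)[\chi(u)]\,\pi(u)\dd u .
\]
For fixed $u$, the total derivative of $a(\sca mu)$ is $\int\sca v{y-y'}(\chi\pi)(u')\dd y'$. Also
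\[
\Psi''(a)[\chi(u),\chi(u')]=\frac{2\sca{\bar u-\Delta}{\bar u'-\Delta}}{\eps+F}.
\]
Differentiate once more and symmetrize in $y,y'$, which replaces $2\sca vy\sca v{y-y'}$ by $\sca v{y-y'}^2$. We obtain the right side of \eqref{H} without the expectation. The bound \eqref{dom2} allows us to take expectations in the integral formula for second differences. Since $H$ is continuous, $\partial_v^2G=H$.

\emph{The orthogonal design.} For atoms at the $e_i$ the risk is $B(\eps)\sum w_i^{-2}$, so Lemma \ref{L5} gives $G(e_i)=2B(\eps)$. The density $\pi$ is a product of independent scalar posteriors, and $\Delta(t)$ is parallel to $e_i$. The scalar product in \eqref{H} therefore equals $(t-\zeta_i-\Delta_i(t))^2+\sca{\bar y}{\bar y'}$, where $\bar y,\bar y'$ are the centered versions of $y,y'$. Averaging over the other coordinates, we find that $\sca v{y-y'}^2$ has mean $2B(\eps)$ and that $\sca v{y-y'}^2\sca{\bar y}{\bar y'}$ has mean $-2\Ex\sigma^4$. This proves \eqref{HG}. \qed

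Put $\Gamma_i(\varphi)=G(m_i(\varphi))=G(e_i+\varphi)(1+\|\varphi\|^2)^{-1/2}$. The functions $G$ and $H$ are locally bounded, and hence so is $\partial_vG$. For $\eps>0$ and designs as in Lemma \ref{L6} we get
\begin{equation}\label{Gamma}
\partial_v^2\Gamma_i(\varphi)=H-G(e_i+\varphi)+O(\|\varphi\|),
\end{equation}
uniformly for $\mu$ near $\mu_*$ and bounded $\eps$.

\medskip
\noindent{\bf Proof of Theorem \ref{T3}.} We first establish two properties of $G$ near the point $(\mu_*,0)$.

\emph{(a) The function $G_*$ corresponding to $(\mu_*,0)$ satisfies $G_*(m)<2=G_*(e_i)$ for all $m\in\Sp\setminus\{e_1,\dots,e_d\}$.}

Let $\eps=0$, $\mu_s=(1-s)\mu_*+sd\,\delta_m$ and $\Sigma_s=\Sigma(\mu_s,0)$, so that $\Sigma_0=I$. Let $\gamma=\sca m{g(m)}$, computed at $\mu_*$. Multiply \eqref{id} by $\Sigma_s^{-1/2}$ and take the trace. Use \eqref{CS} for the atoms $e_i$, and Lemma \ref{L3} for the atom $m$. This gives
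\[
\tr\Sigma_s^{-1/2}\le d(1-s)+ds\gamma+o(s).
\]
By \eqref{pm}, $R(\mu_s,0)\ge d+2ds(1-\gamma)+o(s)$. By Lemma \ref{L5}, $R(\mu_s,0)=d+ds(2-G_*(m))+o(s)$. Hence $G_*(m)\le2\gamma$.

Under $\pi$, the variable $-\sca mu$ is a shift of $\sum_i\sca m{e_i}E_i$, with independent standard exponential $E_i$. By \eqref{CS}, $\gamma\le1$, and equality requires this sum to be a shifted standard exponential variable. Comparing the poles of the characteristic functions, we see that $m$ must then be one of the $e_i$. This proves (a).

\emph{(b) There are $\eta\in(0,\eta_0)$ and a neighborhood of $(\mu_*,0)$ with the following property. If $(\mu,\eps)$ is in this neighborhood, $\eps>0$ and $\mu$ is carried by $V(\eta_0)$, then every $\Gamma_i$ is strictly concave on $\|\varphi\|\le\eta$.}

In the scalar model with $\eps=0$ we have $\pi=F$ and $t-\zeta-\Delta(t)=1$ on the support of $\pi$. Thus $K_0=K_2=\sigma=B(0)=1$, and \eqref{HG} gives $H-G=-2$. Now (b) follows from \eqref{Gamma} and the continuity of $H$ and $G$.

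Suppose that the theorem is false. By Theorem \ref{T2}, there are positive $\eps_q\to0$ and non-orthogonal designs $\mu_q$ of mass $d$ with $R(\mu_q,\eps_q)\le dB(\eps_q)$. The right side tends to $d$, and we may suppose that $\mu_q$ converges.

For a unit vector $v$, \eqref{CR} with $Q=vv^\top$ gives $\int|\sca mv|\,\mu_q({\rm d}m)\ge R(\mu_q,\eps_q)^{-1/2}$. So the limit is non-degenerate. By Lemma \ref{L3} its risk at $\eps=0$ is at most $d$. By Theorem \ref{T2} it is an orthogonal design $\mu_*$.

Let $\mu_q'$ be obtained from $\mu_q$ by moving all the mass outside $V(\eta)$ to $e_1$. The whole segment between $\mu_q$ and $\mu_q'$ tends to $\mu_*$. Along it, $G\to G_*$ uniformly on $\Sp$. By (a) and Lemma \ref{L5}, for large $q$,
\[
R(\mu_q',\eps_q)\le R(\mu_q,\eps_q),\qquad\mbox{with equality only if }\mu_q'=\mu_q .
\]
Let $\mu_q''$ be obtained from $\mu_q'$ by concentrating the mass of each cap at its barycenter in the coordinate $\varphi$. The segment between these designs is carried by $V(\eta)$ and tends to $\mu_*$. By (b), Jensen's inequality and Lemma \ref{L5}, for large $q$,
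\[
R(\mu_q'',\eps_q)\le R(\mu_q',\eps_q),\qquad\mbox{with equality only if }\mu_q''=\mu_q' .
\]
The design $\mu_q''$ has $d$ atoms, so $R(\mu_q'',\eps_q)\ge dB(\eps_q)$ by \eqref{sat}. All these inequalities are therefore equalities. Then $\mu_q=\mu_q''$ is orthogonal, which is a contradiction. \qed

For weak signals we need the values of $K_0$ and $K_2$.

\begin{lemma}\label{L7}
For $\eps>0$ and $\ell=\ln(1+1/\eps)$,
\[
K_0=1-\frac{\ell}{\sinh\ell},\qquad K_2=1,\qquad
\Ex\sigma^4\ge16\,\eps(1+\eps)B(\eps)=\frac{8B(\eps)}{\cosh\ell-1}.
\]
\end{lemma}
{\bf Proof.} We work in the scalar model. Let $\zeta^t=\zeta+\Delta(t)$ be the estimator after an event is added at $t$. Consider the invariant functionals
\[
\Phi_1(X,t)=\ln(\eps+F(t)),\qquad \Phi_2(X,t)=(\zeta^t-t)^2 .
\]
Invariance gives $\Ex\Phi_i(X,s)=\Ex_{-s}\Phi_i(X,0)$. Differentiate this relation at $s=0+$. On the left we use dominated convergence, since $\pi\le F\le1$ by the argument of \eqref{cone}. On the right we argue as in Lemma \ref{L4}. The result is
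\begin{equation}\label{shift}
\Ex\,\partial_t\Phi_i(X,0)=\Ex\big[\Phi_i(X+\delta_0,0)-\Phi_i(X,0)\big].
\end{equation}

For $\Phi_1$ the left side is $\Ex[\pi(0)/(\eps+F(0))]$, which equals $K_0$ by \eqref{inv}. By \eqref{inv} again, $U=F(0)$ is uniform. The added event changes $U$ into $(1+\eps)U/(\eps+U)$. Hence
\[
K_0=\int_0^1\ln\frac{\eps^2+(1+2\eps)s}{(\eps+s)^2}\dd s
=1-\frac{2\eps(1+\eps)}{1+2\eps}\,\ell=1-\frac\ell{\sinh\ell}.
\]

For $\Phi_2$ we use $\partial_t\zeta^t=(t-\zeta^t)\pi(t)/(\eps+F(t))$ and $\Ex\zeta^0=\Ex\Delta(0)=-g(1)=-1$. The left side of \eqref{shift} is then $2-2K_2$. By \eqref{inv} and the second identity of Lemma \ref{L1},
\[
\Ex\Phi_2(X,0)=\Ex\int(\bar u-\Delta(u))^2\pi(u)\dd u=B(\eps).
\]
Two events at $t$ multiply $\pi(u)$ by $(\eps+\1_{\{u\le t\}})^2$. This is proportional to $\eps'+\1_{\{u\le t\}}$ with $\eps'=\eps^2/(1+2\eps)$. So Lemma \ref{L1}, applied with $\eps'$, gives $\Ex\Phi_2(X+\delta_0,0)=B(\eps)$ as well. The right side of \eqref{shift} vanishes, and $K_2=1$.

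Finally, $A\le0$, $\int|A(t)|\dd t=\sigma^2$ and $|A|\le\sigma\sqrt{F(1-F)}$. Moreover
\[
\eps+F=\eps(1-F)+(1+\eps)F\ge2\sqrt{\eps(1+\eps)F(1-F)}.
\]
Therefore
\[
2B(\eps)=G(1)\le\frac{\Ex\sigma^3}{2\sqrt{\eps(1+\eps)}}
\le\frac{(B(\eps)\,\Ex\sigma^4)^{1/2}}{2\sqrt{\eps(1+\eps)}},
\]
which is the last assertion. \qed

\noindent{\bf Proof of Theorem \ref{T4}.} Here $0<\ell\le\ln3$. By \eqref{HG}, \eqref{Gamma} and Lemma \ref{L7}, at the design $\mu_*$
\begin{equation}\label{curv}
\partial_v^2\Gamma_1(0)=2\Big(1-\frac\ell{\sinh\ell}\Big)\Ex\sigma^4-4B(\eps)
\ \ge\ \frac{4B(\eps)\,f(\ell)}{(\cosh\ell-1)\sinh\ell},
\end{equation}
where $f(\ell)=5\sinh\ell-\sinh\ell\cosh\ell-4\ell$.

We have $f(0)=0$ and $f'(\ell)=(\cosh\ell-1)(3-2\cosh\ell)$, so $f$ first increases and then decreases. Since $f(\ln3)=40/9-4\ln3>0$, the function $f$ is positive on $(0,\ln3]$.

Consequently there is a unit vector $m$ near $e_1$ with $G(m)>2B(\eps)=G(e_i)$. By Lemma \ref{L5}, the design $(1-s)\mu_*+sd\,\delta_m$ has a smaller risk than $\mu_*$ for small $s>0$. The last statement of the theorem follows from \eqref{sat}. \qed

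\section{Examples}

{\bf Three networks on the plane.} Let $\eps=0$ and let the total weight be $1$. The right angle has $R=8$. For the equilateral triangle, $\pi$ is uniform on the triangle $\sca{m_j}u\le t_j$, where the $t_j$ are independent exponential variables with mean $3$. Thus $\zeta=\frac23\sum t_jm_j$ and $R=12$. For the square, each coordinate of $\zeta$ is half the difference of two independent exponential variables with mean $4$, so $R=16$. For smooth signals these three networks have the same Fisher matrix.

\medskip
\noindent{\bf Weak signals.} For every $\eps$ the minimal risk lies between $d^3J_\eps^{-2}$ and $d^3B(\eps)$. Dachian \cite[Theorem 1]{Da}, using the constant of Rubin and Song \cite{RS}, proved that $\ell^2B(\eps)\to16\sum_{i\ge1}i^{-3}$ as $\eps\to\infty$. Since $J_\eps^2\sim\ell^2/12$, the ratio of the two bounds tends to $1.602\ldots$ It is continuous in $\eps$ and equals $1$ at $\eps=0$. So \eqref{CR2} gives the minimal risk up to a factor which is bounded uniformly in $d$ and $\eps$.

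\medskip
\noindent{\bf Non-regular regression.} Suppose that the delays in \eqref{limit} are $\sca xu$, where $x$ has a distribution $\alpha$ on a compact subset of $\R^d\setminus\{0\}$. With $\eps=0$ this is, up to scale, the limit experiment of linear regression with one-sided errors whose density jumps at zero \cite{Sm,CH}. Rescaling time by $\|x\|$ reduces it to \eqref{limit}, where $\mu$ is the image of $\|x\|\alpha({\rm d}x)$ under $x\mapsto x/\|x\|$.

Let $M=\int xx^\top\alpha({\rm d}x)$ be invertible. Apply \eqref{CR} with $Q=M^{-1}\Sigma^{-1}$, and then the Cauchy--Schwarz inequality. We obtain
\[
\tr\big(M^{-1}\Sigma^{-1}\big)\le J_\eps^2,\qquad\mbox{and hence}\qquad
\det\Sigma\ge\frac{(d/J_\eps^2)^d}{\det M}.
\]
If $\eps=0$ and $\alpha$ is uniform on $d$ linearly independent vectors, then $\Sigma=dM^{-1}$ and both relations are equalities. So whenever $\det M$ is maximized by such a design, this design also minimizes $\det\Sigma$ over all designs.

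This is the case for polynomial regression of any degree on an interval \cite{Ho}. It is also the case for localization on the plane with unknown emission time. There $x=(m,1)$ and $\det M\le1/4$, with equality for the equilateral triangle. Without noise, the triangle is thus $D$-optimal for the joint estimation of position and emission time.

\section{Discussions}

The constant $\eps_d$ of Theorem \ref{T3} comes from a compactness argument and is not explicit. Theorem \ref{T4} shows that $\eps_d<1/2$. By \eqref{curv}, a necessary condition for the optimality of the orthogonal design is $(1-\ell/\sinh\ell)\,\Ex\sigma^4\le2B(\eps)$. We do not know whether it is also sufficient. Nor have we found the optimal network for weak signals.

As in the regular case, the designs are local: the directions are taken from a nominal position of the source, which may come from a preliminary estimate. Theorems \ref{T2}--\ref{T4} suppose that all sensors have the same signal-to-noise ratio. Theorem \ref{T1} allows different ratios and general smooth delays, so it also covers inhomogeneous media and GPS-type problems.

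\end{document}
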